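# Minkowski Summands of Generalized Jacobians: Generic Rigidity and Universality in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a typical vector-valued convex function can be decomposed. Let $K$ be a closed convex cone with nonempty interior in a separable Banach space. For a residual set of continuous $K$-convex functions $f$ of two or more variables, every convex summand of a scalarization $\langle u^*,f\rangle$ is, up to an affine function, another scalarization. For a typical $K$-sublinear function of three or more variables, the adjoint generalized Jacobian at the origin is an isomorphism of the polar cone $K^*$ onto a closed face of the cone of convex bodies modulo translations. It follows that every finite-dimensional closed pointed convex cone is the summand cone of a convex body in $\mathbb R^3$. More generally, the nonzero closed faces of the cone of convex bodies in $\mathbb R^3$ are, up to isomorphism, exactly the cones over compact metrizable convex sets. A separate construction realizes every pointed polyhedral cone by a polytope in $\mathbb R^3$. When $K$ is also pointed, irreducible and of finite dimension $m$, a typical $K$-convex function is not even a limit of functions built by the sum and composition rules from linear maps and outer functions with fewer than $m$ output coordinates.

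## 1 Introduction

Let $\Omega$ be a nonempty open convex subset of a finite-dimensional space $X$, and let $K$ be a closed convex cone in a space $U$. We use the sign convention of Pennanen and Eckstein [14], so that $f:\Omega\to U$ is *$K$-convex* if
$$f(\lambda x_1+(1-\lambda)x_2)-\lambda f(x_1)-(1-\lambda)f(x_2)\in K\qquad\forall x_1,x_2\in\Omega,\ \lambda\in(0,1).$$
Equivalently, the *scalarization* $\langle u^*,f\rangle$ is convex for each $u^*$ in the polar cone
$$K^*=\{u^*\in U^*\mid\langle u^*,u\rangle\le0\ \ \forall u\in K\}.$$
For finite-dimensional $U$, the generalized Jacobian $\mathrm D_Kf(x)$ is defined in [14] by means of the tangent cone to the $K$-epigraph. By [14, Theorem 7], its adjoint satisfies
$$\mathrm D^*_Kf(x)u^*=\partial\langle u^*,f\rangle(x)\qquad\forall u^*\in K^*.\tag{1}$$
We take (1) as a definition when $U$ is infinite-dimensional. The adjoint Jacobian thus assigns a compact convex set to each point of $K^*$, and it turns sums into Minkowski sums.

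The sum and chain rules of [14] compute this object for a function that has been broken into simpler pieces. The theory has since been developed in [13, 3, 6], and chain rules under weaker hypotheses are given in [19]. These works start from a given decomposition. We ask which decompositions exist, and how complicated a generalized Jacobian can be.

Some decompositions are always present, since a splitting $u^*=u_1^*+u_2^*$ in $K^*$ splits $\langle u^*,f\rangle$ into two convex functions. Our main result, Theorem 1, is that for a typical $f$, in the sense of Baire category, there are no others, even locally. It holds whenever $\dim X\ge2$, $U$ is a separable Banach space and $K$ has nonempty interior.

Applied to Jacobians, this gives a universality theorem for Minkowski addition. The summands of the multiples of a convex body, taken modulo translations, form a convex cone. We show that every finite-dimensional closed pointed cone arises in this way from a body in $\mathbb R^3$. We also show that the cone over any compact metrizable convex set is isomorphic to a closed face of the cone of convex bodies in $\mathbb R^3$. Both statements fail in the plane.

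The closest earlier results concern the case where $K^*$ is a ray. Johansen [8] and Bronshtein [2] proved that extremal convex functions of two or more variables are dense. Simplicial polytopes of dimension at least three are indecomposable [18], and so are most convex bodies in those dimensions [17, Section 3.2]. The summand cone of a polytope, called its type cone, is polyhedral by the work of Meyer [12] and McMullen [11]; see [4] for computations in particular families. Among universal objects, the nearest analogue is the Poulsen simplex, which contains every metrizable Choquet simplex as a face [9]. We know of no earlier description of the cones that occur as summand cones.

The real-valued proofs replace a function by a generic maximum of affine functions, and we use this idea in Lemma 3. It cannot be applied directly to $f$, because maxima are unavailable unless the order on $U$ is a lattice order. Instead we perturb $f$ so that, on each small cube along a thin connected network, it becomes a sum of real-valued convex functions times fixed vectors. The real-valued argument is applied separately in each cube. Generic changes of representation between adjacent cubes then force the coefficients of a summand to come from a single linear functional.

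Section 2 collects the facts we need about real-valued summands, and Section 3 proves the main theorem. Section 4 derives the universality results and gives an explicit construction for polyhedral cones. Section 5 applies the main theorem to the calculus rules of [14].

## 2 Summands of convex functions

Let $\varphi$ be a real-valued convex function on an open convex set $O\subset\mathbb R^d$. A convex function $\psi$ on $O$ is a *summand* of $\varphi$ if $\varphi-\psi$ is convex. For two functions, real- or vector-valued, we write $\psi\simeq\varphi$ when their difference is affine. All cubes have edges parallel to the coordinate axes.

**Lemma 1** *(a) A summand of $\varphi$ is affine on each convex set on which $\varphi$ is affine. It is continuously differentiable if $\varphi$ is differentiable.*

*(b) Let convex functions $\varphi_\nu$ converge uniformly on an open cube to a bounded function $\varphi$, and let $\psi_\nu$ be a summand of $\varphi_\nu$. After subtraction of affine functions, a subsequence of $\psi_\nu$ converges locally uniformly to a summand of $\varphi$.*

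**Proof.** The second differences of a summand $\psi$ satisfy
$$0\le\psi(x+v)+\psi(x-v)-2\psi(x)\le\varphi(x+v)+\varphi(x-v)-2\varphi(x).$$
This gives (a), in view of [16, Theorems 25.2 and 25.5]. For (b), let $x$ be the center of the cube, and subtract affine functions so that $\psi_\nu\ge0=\psi_\nu(x)$. The inequality then bounds $\psi_\nu$ uniformly, and [16, Theorem 10.9] applies. □

The next lemma is the functional form of the familiar facts about summands of segments, triangles and parallelograms [18].

**Lemma 2** *Let $O$ be an open ball with center $x$, and let $c,c'\ge0$.*

*(a) Let $p$ be the maximum of two or three affine functions that agree at $x$ and have affinely independent gradients. Every summand $\psi$ of $cp$ satisfies $\psi\simeq tp$ for a unique $t\in[0,c]$.*

*(b) Let each of $p,p'$ be the maximum of two distinct affine functions that agree at $x$, and suppose that their hyperplanes of nondifferentiability are different. Every summand $\psi$ of $cp+c'p'$ satisfies $\psi\simeq tp+t'p'$ for unique $t\in[0,c]$ and $t'\in[0,c']$.*

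**Proof.** By Lemma 1, $\psi$ is affine on each of two half-spaces, or on each of three or four sectors around an affine subspace of codimension two. In the first case such continuous functions form a one-dimensional space modulo affine functions. With $r$ sectors, they reduce to piecewise linear functions on a plane, which are determined by their values on $r$ rays. The dimension modulo affine functions is then $r-2$. Hence $p$ is a basis in (a), and $p,p'$ is a basis in (b). The bounds on the coefficients follow from the convexity of $\psi$ and of the complementary summand. □

We need the construction of [8, 2] for several functions at once, and without changing them near the boundary.

**Lemma 3** *Let $O'$ and $O$ be open cubes in $\mathbb R^d$, $d\ge2$, with $\operatorname{cl}O'\subset O$. Let $g_1,\dots,g_N$ be $C^2$ functions with positive definite Hessians near $\operatorname{cl}O$, and let $\varepsilon>0$. There are convex functions $\tilde g_j$ on $O$ such that*

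*(a) $|\tilde g_j-g_j|<\varepsilon$, and $\tilde g_j=g_j$ outside a compact subset of $O$;*

*(b) whenever $c_j\ge0$ and $\psi$ is a summand of $\sum_jc_j\tilde g_j$ on $O$, there are $t_j\in[0,c_j]$ with $\psi\simeq\sum_jt_j\tilde g_j$ on $O'$.*

**Proof.** Choose an open cube $O''$ with $\operatorname{cl}O'\subset O''$ and $\operatorname{cl}O''\subset O$. Take the tangent affine function of $g_j$ at a point of $\operatorname{cl}O''$ and add a small constant $\rho>0$. For the resulting function $\ell$, the set $\{x\in\operatorname{cl}O\mid\ell(x)\ge g_j(x)\}$ has diameter at most a constant times $\sqrt\rho$. Finitely many of the open sets $\{\ell>g_j\}$ cover $\operatorname{cl}O''$. We say that the corresponding functions $\ell$ have *color* $j$.

Each pair of functions of one color defines a hyperplane $\{\ell=\ell'\}$. After an arbitrarily small perturbation of the functions, no two of these hyperplanes are parallel, and any three have an intersection that is empty or of codimension three, unless they come from the three pairs in a triple $\ell,\ell',\ell''$. Indeed, the differences $\ell-\ell'$ along any set of pairs containing no cycle can be varied independently. Let $E$ be the union of the intersections of codimension three.

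Let $p_j$ be the maximum of the functions of color $j$, and put $\tilde g_j=\max\{g_j,p_j\}$. If $\rho$ and the perturbation are small, then (a) holds and $\tilde g_j=p_j$ on $O''$. Call a $d$-dimensional set of the form $\{p_j=\ell\}$ a *cell* of $p_j$. The part of a cell in $O''$ lies in $\{\ell\ge g_j\}$ and so has small diameter. By convexity, every cell that meets $O'$ is a polytope contained in $O''$.

Let $W_j$ be the union of the boundaries of the cells of $p_j$ that meet $O'$, with $E$ removed. This set is connected. To see this, note that the boundary of a $d$-polytope, $d\ge2$, remains connected when a polyhedral set of dimension at most $d-3$ is removed. Also, a generic segment in $O'$ joins any two of these cells through a chain of common facets.

Now let $\psi$ be as in (b), and let $x\in W_j$. Either at most two of the hyperplanes pass through $x$, or exactly the three belonging to a triple do. One of them comes from two functions that attain the maximum $p_j(x)$. Near $x$, therefore, $\sum_ic_ip_i$ equals up to an affine function either $c_jp_j$ as in Lemma 2(a), or $c_jp_j+c_ip_i$ as in Lemma 2(b). That lemma assigns to $p_j$ a coefficient in $[0,c_j]$. By uniqueness, the coefficient is locally constant on $W_j$, so it is a constant $t_j$.

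The continuous function $\psi-\sum_jt_jp_j$ is thus locally affine in $O'$ outside a finite union of affine subspaces of codimension two. Hence it is affine on $O'$. □

## 3 Rigidity of typical K-convex functions

In this section $U$ is a separable real Banach space and $K\ne U$ is a closed convex cone with nonempty interior. We fix $e\in U$ such that
$$e+u\in-\operatorname{int}K\qquad\text{whenever }\|u\|\le1.$$
Then $\|u^*\|\le\langle u^*,e\rangle$ on $K^*$. Hence $K^*$ contains no line, and its base
$$S=\{u^*\in K^*\mid\langle u^*,e\rangle=1\}$$
is compact and metrizable in the weak* topology. We will use the fact that a weak* convergent sequence converges uniformly on compact subsets of $U$.

We call a continuous $K$-convex function $f:\Omega\to U$ *rigid* if the following hold for every nonempty open convex $O\subset\Omega$:

(R1) If $v^*\in U^*$ and $\langle v^*,f\rangle$ is convex on $O$, then $v^*\in K^*$.

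(R2) If $u^*\in K^*$ and $\psi$ is a summand of $\langle u^*,f\rangle$ on $O$, then $\psi\simeq\langle v^*,f\rangle$ on $O$ for some $v^*\in U^*$.

Condition (R1) says that, on every $O$, the cone $K$ is the smallest closed cone for which $f$ is convex, denoted by $K_f$ in [14]. It implies that $\langle v^*,f\rangle$ is affine on $O$ only when $v^*=0$. The functional $v^*$ in (R2) is therefore unique, and both $v^*$ and $u^*-v^*$ belong to $K^*$.

We treat two spaces of functions together, writing $\mathcal F$ for either one:

- $\mathcal C_K(\Omega)$, the continuous $K$-convex functions on a nonempty open convex set $\Omega\subset\mathbb R^d$;
- $\mathcal S_K(X)$, the continuous *$K$-sublinear* (that is, $K$-convex and positively homogeneous) functions on a space $X$ of dimension $d+1$. Here $\Omega$ denotes a hyperplane $\{\xi=1\}$, where $0\neq\xi\in X^*$, identified with $\mathbb R^d$.

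Both spaces are completely metrizable under locally uniform convergence. A property holds for a *typical* $f$ if it holds on a countable intersection of dense open sets.

The following operations, described by their effect on $\Omega$, keep a function in $\mathcal F$:

(O1) replacing $f$ by $x\mapsto\int f((1-\varepsilon)x+\varepsilon z)\rho(z)\,dz$, where $0<\varepsilon<1$ and $\rho$ is a smooth probability density with compact support in $\Omega$;

(O2) adding $\sqrt q\,k$, where $k\in-K$ and $q$ is a sum of squares of affine functions;

(O3) changing $f$ on a compact subset of $\Omega$ so that it remains continuous and $K$-convex on $\Omega$.

This is clear for $\mathcal C_K(\Omega)$. In $\mathcal S_K(X)$, we extend (O1) by using the argument $(1-\varepsilon)x+\varepsilon\xi(x)z$, and we extend $\sqrt q$ to a seminorm. We extend the change in (O3) homogeneously to $\{\xi>0\}$. The new scalarizations are then continuous, and locally convex away from the origin. They are convex on every line that misses the origin, and hence convex.

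**Lemma 4** *Let $B$ be an open cube with $\operatorname{cl}B\subset\Omega$. There is a dense set of $f\in\mathcal F$ that are $C^\infty$ on $\Omega$, satisfy $\partial_v^2f(x)\in-\operatorname{int}K$ for all $x\in\Omega$ and $v\ne0$, and map a neighborhood of $\operatorname{cl}B$ into a finite-dimensional subspace of $U$.*

**Proof.** Apply (O1) with small $\varepsilon$, and add a small positive multiple of $\sqrt{1+|x|^2}\,e$. This gives the first two properties. Let $\chi$ be a smooth function with compact support in $\Omega$ that equals one near $\operatorname{cl}B$. By the Weierstrass theorem, there is a polynomial $p$ with coefficients in $U$ that is arbitrarily $C^2$-close to $f$ on the support of $\chi$. By compactness, $f+\chi(p-f)$ then has all three properties, and (O3) applies. □

**Lemma 5** *A typical $f\in\mathcal F$ satisfies (R1).*

**Proof.** Fix an open cube $B\subset\Omega$, a vector $k\in-K$ and $\varepsilon>0$. Consider the set of $f$ for which there are $x\pm v\in B$ and $\lambda>0$ with
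$$\big\|\lambda\big(f(x+v)+f(x-v)-2f(x)\big)-k\big\|<\varepsilon.$$
This set is open. It is dense because it contains $f+\eta|\cdot-x|\,k$ whenever $f$ is smooth on $\Omega$, $x\in B$ and $\eta>0$: take $v$ small and $\lambda=1/(2\eta|v|)$.

Intersect these sets over rational $B$ and $\varepsilon$, and over a countable dense set of $k\in-K$. For $f$ in the intersection, convexity of $\langle v^*,f\rangle$ on a cube implies that $v^*$ is nonnegative on $-K$. □

To obtain (R2), we measure its failure on a cube. Let $B$ be an open cube with $\operatorname{cl}B\subset\Omega$, and let $B'$ be the concentric closed cube of half the size. Put
$$\Delta(\psi,f)=\inf\Big\{\max_{B'}|\psi-\langle v^*,f\rangle-a|\ \Big|\ \|v^*\|\le1,\ a\text{ affine}\Big\}.$$
The infimum is attained, by weak* compactness. Let $\delta_B(f)$ be the supremum of $\Delta(\psi,f)$ over all summands $\psi$ on $B$ of the functions $\langle s,f\rangle$, $s\in S$.

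**Lemma 6** *If $d\ge2$, the set $\{f\in\mathcal F\mid\delta_B(f)<\varepsilon\}$ is open and dense for every $\varepsilon>0$.*

**Proof.** Suppose that $f_\nu\to f$, that $s_\nu\in S$, and that $\psi_\nu$ is a summand of $\langle s_\nu,f_\nu\rangle$ on $B$. By Lemma 1, we may pass to a subsequence and subtract affine functions so that $s_\nu\to s\in S$ and $\psi_\nu$ converges locally uniformly to a summand $\psi$ of $\langle s,f\rangle$. Call any such $\psi$ a *limit summand* of $(f_\nu)$. Along the subsequence, $\Delta(\psi_\nu,f_\nu)\to\Delta(\psi,f)$. Therefore
$$\limsup_\nu\delta_B(f_\nu)\le\sup\{\Delta(\psi,f)\mid\psi\text{ is a limit summand of }(f_\nu)\}\le\delta_B(f).\tag{2}$$
This proves openness.

For density, start with a function $f_0$ as in Lemma 4. We will construct $f$ arbitrarily close to $f_0$, and a sequence $f_\nu\to f$ for which the middle term in (2) is less than $\varepsilon$.

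*Step 1: a finite set of vectors.* Let $U_0$ be a finite-dimensional subspace containing $e$ and the values of $f_0$ near $\operatorname{cl}B$. The set
$$\{e+u\mid u\in U_0,\ \|u\|\le1\}\ \cup\ \{\partial_i^2f_0(x)\mid x\in\operatorname{cl}B,\ 1\le i\le d\}\tag{3}$$
is a compact subset of $U_0\cap(-\operatorname{int}K)$. Choose $k_1,\dots,k_N\in U_0\cap(-K)$ that generate a cone containing (3) in its interior relative to $U_0$. Define
$$\pi:\mathbb R^N\to U_0,\qquad\pi y=\sum_jy_jk_j,$$
and let $\sigma$ be a linear right inverse of $\pi$. Every point of (3) is the image of a vector with positive coordinates. In particular, $e=\pi c$ with all $c_j>0$.

*Step 2: decomposition along a network.* Let $L-1$ be a Lipschitz constant of $f_0$ on $B$. Divide $B'$ into equal cubes of diameter $\mu$, where $2L\mu<\varepsilon$. Let $Z_1\times\dots\times Z_d$ be the set of their vertices and $\Lambda$ the union of their edges. Put
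$$\varphi(x)=\eta\sum_{i=1}^d\sum_{z\in Z_i}\sqrt{(x_i-z)^2+\tau^2},\qquad f=f_0+\varphi e.$$
By (O2), $f\in\mathcal F$. Fix $\eta>0$ so small that, for all $\tau\in(0,1]$, the function $f$ is as close to $f_0$ as desired and has Lipschitz constant at most $L-\frac12$ on $B$.

Let $x$ lie on an edge parallel to the $i$th axis. By Step 1, there is $r\in\ker\pi$ such that $\sigma\partial_i^2f_0(x)+r$ has positive coordinates. The function
$$\gamma(y)=\sigma f_0(y)+\tfrac12y_i^2\,r$$
satisfies $\pi\gamma=f_0$, and all coordinates of $\partial_i^2\gamma$ are positive on a closed segment that is a neighborhood of $x$ in the edge. On this segment,
$$\partial_v^2\varphi\ge\frac\eta\tau\sum_{l\ne i}v_l^2\qquad\forall v\in\mathbb R^d.$$
Hence, for all small $\tau$, every coordinate of $\gamma+\varphi c$ has a positive definite Hessian on the segment. Finitely many such segments cover $\Lambda$, and we fix a $\tau$ that works for all of them. Positive definiteness persists on a neighborhood of each segment.

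Take a sufficiently fine cubical grid of $\mathbb R^d$, and let $Q_\alpha$ be its closed cubes that meet $\Lambda$. There are at least two of them, they lie in $B$, and their union is a neighborhood of $\Lambda$. Since $\Lambda$ is connected, any two are joined by a chain in which consecutive cubes share a facet. Each lies in one of the neighborhoods just found. Near each $Q_\alpha$ we thus have a smooth function $g^\alpha$ with values in $\mathbb R^N$ such that
$$f=\pi g^\alpha\ \text{ on }Q_\alpha,\qquad\text{each }g^\alpha_j\text{ has a positive definite Hessian on }Q_\alpha.\tag{4}$$

*Step 3: generic transitions.* Let
$$Y=\{(y,y')\in\mathbb R^N\times\mathbb R^N\mid\pi y=\pi y'\}.$$
On a common facet $F$ of $Q_\alpha$ and $Q_\beta$, the function $(g^\alpha,g^\beta)$ takes values in $Y$. Since $d\ge2$, there is a direction $v\neq0$ parallel to $F$, and we can select $\dim Y$ distinct points of $F$ near its center. Choose a smooth $Y$-valued function $(\zeta,\zeta')$, supported in a small ball about this center, such that the values of $\partial_v^2(g^\alpha+\zeta,g^\beta+\zeta')$ at the selected points form a basis of $Y$. It can be chosen arbitrarily small in $C^2$.

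Replace $g^\alpha$, $g^\beta$ and $f$ by $g^\alpha+\zeta$, $g^\beta+\zeta'$ and $f+\pi\zeta$. Do this for every common facet, using disjoint balls. If the changes are small, then $f$ remains smooth and $K$-convex on $\Omega$, it is $L$-Lipschitz on $B$, and (4) still holds. We have gained the following implication for $t,t'\in\mathbb R^N$:
$$\langle t,g^\alpha\rangle-\langle t',g^\beta\rangle\text{ is affine on }F\quad\Longrightarrow\quad t=t'\in(\ker\pi)^\perp.\tag{5}$$
Indeed, differentiating twice in the direction $v$ shows that $(t,-t')$ annihilates $Y$, and $Y$ contains both the diagonal and $\ker\pi\times\{0\}$.

*Step 4: the approximating sequence.* Apply Lemma 3 to the coordinates of $g^\alpha$ in the interior of each $Q_\alpha$, with errors tending to zero and inner cubes exhausting that interior. Denote the results by $g^{\alpha,\nu}$. Let $f_\nu=\pi g^{\alpha,\nu}$ in the interior of each $Q_\alpha$, and $f_\nu=f$ elsewhere in $\Omega$. Since $k_j\in-K$ and nothing changes near the boundaries of the cubes, $f_\nu$ is locally $K$-convex. By (O3), $f_\nu\in\mathcal F$, and clearly $f_\nu\to f$.

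Let $\psi$ be a limit summand of $(f_\nu)$, with associated functional $s\in S$. In the interior of $Q_\alpha$ we have $\langle s_\nu,f_\nu\rangle=\sum_j\langle s_\nu,k_j\rangle g_j^{\alpha,\nu}$. Passing to the limit in Lemma 3(b) gives vectors $t^\alpha$ with
$$\psi\simeq\langle t^\alpha,g^\alpha\rangle\ \text{ on }Q_\alpha,\qquad0\le t_j^\alpha\le\langle s,k_j\rangle.$$
By (5) and the continuity of $\psi$, all the $t^\alpha$ equal a single $t\in(\ker\pi)^\perp$. Hence $t_j=\langle v^*,k_j\rangle$ for a linear functional $v^*$ on $U_0$. This functional is nonnegative on (3), so $\|v^*\|\le\langle v^*,e\rangle\le\langle s,e\rangle=1$. Extend it to $U$ with the same norm.

The function $\psi-\langle v^*,f\rangle$ is affine on each $Q_\alpha$. It is also continuously differentiable, by Lemma 1(a). It therefore equals one affine function $a$ on the union of the $Q_\alpha$. In particular, the convex function $\psi-a$ and the $L$-Lipschitz function $\langle v^*,f\rangle$ have the same values and gradients on $Z_1\times\dots\times Z_d$. On each cube of diameter $\mu$ in the division of $B'$, we bound $\psi-a$ above by its largest value at a vertex, and below by its tangent function at a vertex. This gives
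$$-2L\mu\le\psi-a-\langle v^*,f\rangle\le L\mu\qquad\text{on }B'.$$
Thus $\Delta(\psi,f)\le2L\mu<\varepsilon$ for every limit summand, and (2) completes the proof. □

**Theorem 1** *Let $U$ be a separable Banach space and $K\ne U$ a closed convex cone with nonempty interior.*

*(a) If $\Omega\subset\mathbb R^d$ is nonempty, open and convex, and $d\ge2$, then a typical $f\in\mathcal C_K(\Omega)$ is rigid.*

*(b) If $3\le\dim X<\infty$ and $\Omega$ is a hyperplane in $X$ that misses the origin, then a typical $f\in\mathcal S_K(X)$ has a rigid restriction to $\Omega$.*

**Proof.** By Lemmas 5 and 6, a typical $f$ satisfies (R1) and has $\delta_B(f)=0$ for every rational open cube $B$ with closure in $\Omega$. Let $\psi$ be a summand of $\langle u^*,f\rangle$ on $O$. If $u^*=0$, then $\psi$ is affine. Otherwise we may scale so that $u^*\in S$.

Each point of $O$ is interior to $B'$ for some rational cube $B$ with closure in $O$. Near each point, therefore, $\psi=\langle v^*,f\rangle+a$ for some $v^*$ and some affine $a$. By (R1) the pair $(v^*,a)$ is unique, so it is locally constant. Since $O$ is connected, (R2) follows. □

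*Remark.* No function of one variable is rigid. A scalarization $\langle s,f\rangle$, $s\in S$, has a summand that agrees with it to the left of a given point and is affine to the right. This contradicts the uniqueness of $v^*$.

## 4 Generalized Jacobians and Minkowski summands

By a *convex body* we mean a nonempty compact convex set. Let $\mathcal K^n$ be the cone of convex bodies in $\mathbb R^n$ modulo translations, under Minkowski addition. We give it the Hausdorff metric of the representatives whose Steiner point is the origin [17]. A body $A_1$ is a *summand* of $A$ if $A=A_1+A_2$ for some body $A_2$. A *face* of $\mathcal K^n$ is a convex subcone that contains all summands of its members. The *summand cone* of $A$ is the smallest face containing $A$; it consists of the summands of the positive multiples of $A$. An *isomorphism* of cones is an additive, positively homogeneous homeomorphism.

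If $f$ is continuous and $K$-sublinear, its $K$-epigraph is itself the graph of $\mathrm D_Kf(0)$. Conversely, for finite-dimensional $U$ and closed pointed $K$, every $K$-Jacobian at an interior point of the domain arises in this way from the directional derivative; see [14, Theorem 6] and the discussion following it. In that case $\mathcal S_K(X)$ may be regarded as the space of these Jacobians.

**Theorem 2** *Let $U$ be a separable Banach space, $K\ne U$ a closed convex cone with nonempty interior, and $n\ge3$. For a typical $f\in\mathcal S_K(\mathbb R^n)$, the mapping*
$$\Phi:u^*\mapsto\mathrm D_K^*f(0)u^*$$
*is an isomorphism of $K^*$, with its weak\* topology, onto a closed face of $\mathcal K^n$.*

**Proof.** By (1), the support function of $\Phi(u^*)$ is $\langle u^*,f\rangle$. Hence $\Phi$ is additive and positively homogeneous. By Theorem 1, a typical $f$ is rigid on each of the $2n$ hyperplanes $\{x_i=\pm1\}$. Condition (R1) then shows that $\Phi$ is injective modulo translations.

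Let $\psi$ be the support function of a summand of $\Phi(u^*)$. By rigidity and homogeneity, on each half-space $\{\pm x_i>0\}$ we have $\psi=\langle v^*,f\rangle+a$, with $v^*\in K^*$ and $a$ linear. By (R1), the pairs $(v^*,a)$ agree on overlapping half-spaces. They are therefore all equal, and the summand is a translate of $\Phi(v^*)$. Thus $\Phi(K^*)$ is a face.

The sets $\{u^*\in K^*\mid\langle u^*,e\rangle\le\lambda\}$ are compact, their relative interiors cover $K^*$, and $\Phi$ is continuous on each of them. Moreover, $\Phi(S)$ is compact and does not contain the zero element of $\mathcal K^n$. It follows that $\Phi$ is continuous and proper, so it is a homeomorphism onto a closed set. □

**Corollary 1** *Let $C\ne\{0\}$ be a finite-dimensional closed pointed convex cone, and let $n\ge3$. The convex bodies whose summand cone is isomorphic to $C$ are dense in $\mathcal K^n$.*

**Proof.** Let $U^*$ be the span of $C$ and $K$ the polar of $C$. Then $K$ has nonempty interior and $K^*=C$. Fix $s\in S\cap\operatorname{int}C$. For $f$ as in Theorem 2, the summand cone of $\Phi(s)$ is all of $\Phi(C)$, because $\lambda s-u^*\in C$ for every $u^*\in C$ and all large $\lambda$. Given a body $A$ with support function $h_A$, choose such an $f$ close to $h_Ae$. Then $\Phi(s)$ is close to $A$. □

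For example, for each $p$ there are bodies arbitrarily close to the unit ball of $\mathbb R^3$ whose summand cone is isomorphic to the cone of $p\times p$ positive semidefinite matrices.

**Corollary 2** *For $n\ge3$, the nonzero closed faces of $\mathcal K^n$ are, up to isomorphism, exactly the cones over nonempty compact metrizable convex subsets of Hausdorff locally convex spaces. In particular, $\mathcal K^p$ is isomorphic to a closed face of $\mathcal K^3$ for every $p$.*

**Proof.** By the Blaschke selection theorem, the bodies of mean width one form a compact convex base of $\mathcal K^n$. Its intersection with a nonzero closed face is a compact metrizable base of that face.

Conversely, given a compact metrizable convex set, let $U$ be the separable Banach space of continuous affine functions on it, and let $K$ consist of the nonpositive ones. The elements of $K^*$ are the nonnegative multiples of the point evaluations [1, Chapter II]. Thus $K^*$ is the cone over the given set, and Theorem 2 applies. □

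*Remark.* Both corollaries fail for $n=2$. The summands of a planar body correspond to the nonnegative measures with barycenter zero that are dominated by its surface area measure [17, Chapter 8]. A finite-dimensional summand cone thus comes from a measure with finite support, and is polyhedral.

The category argument does not produce polytopes. For polyhedral cones we give a direct construction, in which each linear equation is imposed by the closing condition of a polygon. The use of polygonal faces to carry equations is familiar from the different universality problem for realization spaces [15].

**Theorem 3** *Every pointed polyhedral cone $C\ne\{0\}$ is isomorphic to the summand cone of a three-dimensional polytope. If $C$ is rational, the polytope can be chosen with rational vertices.*

**Proof.** Using the facet functionals of $C$ as coordinates, with repetitions if necessary, we may write
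$$C=\{t\in\mathbb R^N_+\mid\langle r,t\rangle=0\ \ \forall r\in R\},$$
where $N\ge3$ and $R$ is a finite set of nonzero vectors. After scaling, $\mathbf1=(1,\dots,1)\in C$.

For each $r\in R$, choose a two-dimensional subspace $H_r\subset\mathbb R^3$ and a nonzero $b_r\in H_r$. For each $j$ with $r_j\ne0$, choose $v_{rj},w_{rj}\in H_r$ with
$$v_{rj}+w_{rj}=r_jb_r.$$
Choose also $z_1,\dots,z_N\in\mathbb R^3$. We give $v_{rj}$, $w_{rj}$ and $z_j$ the color $j$. We require that any two colored vectors be linearly independent, and that any three be independent unless all three carry the same index $r$. This can be arranged successively. Each new $H_r$ is chosen to contain no earlier colored vector, and each new $v_{rj}$ or $z_j$ then has to avoid only finitely many lines in $H_r$ or planes in $\mathbb R^3$.

For $t\in C$ and fixed $r$, the vectors $t_jv_{rj}$ and $t_jw_{rj}$ sum to $\langle r,t\rangle b_r=0$. Placed end to end from the origin, in a fixed cyclic order of their directions, they bound a possibly degenerate convex polygon $G_r(t)\subset H_r$. Let $h^0_t$ be the support function of
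$$\sum_{r\in R}G_r(t)+\sum_{j=1}^Nt_j[0,z_j].$$
It depends linearly on $t\in C$.

On the unit sphere, $h^0_{\mathbf1}$ is nondifferentiable along the following arcs. Each $z_j$ contributes the great circle orthogonal to it. Each $v_{rj}$ or $w_{rj}$ contributes a half circle orthogonal to it, whose ends are the two unit normals of $H_r$. We call these normals the *poles* of $r$. By the independence conditions, only the half circles with index $r$ reach the poles of $r$, and every other intersection is a transversal crossing of exactly two arcs. The great circle of color $j$ crosses each half circle of color $j$ exactly once.

Let $y$ be such a crossing, for the half circle belonging to $v\in\{v_{rj},w_{rj}\}$. In a conic neighborhood of $y$ that does not depend on $t$,
$$h_t^0\simeq\tfrac12t_jq,\qquad q(x)=|\langle z_j,x\rangle|+|\langle v,x\rangle|.$$
Replace $q$ in this expression by $\max\{q,\varepsilon\langle y,\cdot\rangle\}$. For small $\varepsilon>0$, this changes the function only in a narrow cone about $y$. Do this at every such crossing, and call the result $h_t$. It is linear in $t$. As a function of $x$, it is piecewise linear, continuous, and locally convex away from the origin. Hence it is the support function of a polytope $P(t)$. The mapping $t\mapsto P(t)$ is injective modulo translations, since the gradient jump across the great circle of color $j$ is $t_jz_j$. These jumps also show that $P(\mathbf1)$ is three-dimensional.

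Each modified crossing has become a small quadrilateral with three arcs meeting at each corner. We give its sides the color $j$. With the poles removed, the union of the arcs of color $j$ is connected.

Let $\psi$ be the support function of a summand of a multiple of $P(\mathbf1)$. By Lemma 1, it is linear wherever $h_{\mathbf1}$ is. Across each arc, its gradient jump is a nonnegative multiple of that of $h_{\mathbf1}$. By Lemma 2, this multiple is locally constant along the arcs, is unchanged on passing through a crossing, and is the same on the three arcs at a corner. It therefore has a single value $t_j\ge0$ on all arcs of color $j$. The jumps around a pole of $r$ must sum to zero, so
$$0=\sum_{j:\,r_j\neq0}t_j(v_{rj}+w_{rj})=\langle r,t\rangle b_r.$$
Thus $t\in C$. The function $\psi-h_t$ has no gradient jumps, so it is linear, and the summand is a translate of $P(t)$.

Conversely, $P(t)+P(\lambda\mathbf1-t)=\lambda P(\mathbf1)$ for $t\in C$ and large $\lambda$. The summand cone of $P(\mathbf1)$ is therefore isomorphic to $C$. If $C$ is rational, then $R$, all the chosen vectors and the vectors $\varepsilon y$ can be taken rational. □

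*Remark.* The summand cone of a rational polytope is the nef cone of the toric variety of its normal fan [5, Chapter 6]. Hence every nonzero pointed rational polyhedral cone is linearly isomorphic to the nef cone of a projective toric threefold, which may be singular.

## 5 Application to the calculus rules

In this section all spaces are finite-dimensional, and $K$ is closed and pointed with nonempty interior. Then $K^*$ spans $U^*$, and $K$-convex functions on open sets are locally Lipschitz. The cone $K$ is *irreducible* if it is not the sum of two nonzero cones lying in complementary subspaces. Examples are the semidefinite cones and the second-order cones of dimension at least three. We recall a known fact, with its short proof.

**Lemma 7** ([10]) *If $K$ is irreducible and the linear transformations $T$ and $I-T$ both map $K$ into $K$, then $T=\lambda I$ for some $\lambda\in[0,1]$.*

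**Proof.** If $u$ generates an extreme ray, the identity $u=Tu+(I-T)u$ shows that $u$ is an eigenvector with eigenvalue in $[0,1]$. Grouping the extreme rays by eigenvalue writes $K$ as a direct sum. Hence only one eigenvalue occurs. □

The sum rule [14, Theorem 10] has only trivial applications to a rigid function.

**Theorem 4** *Let $f:\Omega\to U$ be rigid, and let $f=f_1+f_2$ with $f_1$ and $f_2$ both $K$-convex. Then $f_1\simeq Tf$, where $T$ is linear and both $T$ and $I-T$ map $K$ into $K$. If $K$ is irreducible, then $f_1\simeq\lambda f$ for some $\lambda\in[0,1]$.*

**Proof.** For $u^*\in K^*$, the function $\langle u^*,f_1\rangle$ is a summand of $\langle u^*,f\rangle$. Hence $\langle u^*,f_1\rangle\simeq\langle v^*,f\rangle$ for a unique $v^*$, and both $v^*$ and $u^*-v^*$ lie in $K^*$. By uniqueness, $u^*\mapsto v^*$ is additive and positively homogeneous, so it extends to a linear transformation $T^*$ of $U^*$. Its adjoint $T$ has the stated properties. The last assertion follows from Lemma 7. □

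Next let $f=g\circ h$, where $h:\Omega\to W$ is $C$-convex for a closed pointed cone $C$, and $g$ is $K$-convex on an open convex set containing $h(\Omega)$. The chain rule [14, Theorem 12] assumes that $C\subset\operatorname{rc}_Kg$. This means that $w+y\in\operatorname{dom}g$ and $g(w+y)-g(w)\in K$ for all $w\in\operatorname{dom}g$ and $y\in C$. It implies that $\mathrm D^*_Kg(w)u^*\subset C^*$ for all $u^*\in K^*$.

We call such a composition *strict* if for each $x\in\Omega$ there is a $u^*\in K^*$ with
$$\mathrm D_K^*g(h(x))u^*\subset\operatorname{int}C^*.\tag{6}$$
Some condition of this kind is needed to draw conclusions about $h$, since $g$ could otherwise ignore some of its arguments.

**Theorem 5** *Let $K$ be irreducible, and let $f=g\circ h$ be a strict composition. If $f$ is rigid, then $h\simeq Tf$ for a linear transformation $T$ with $TK\subset C$, and $T$ is either zero or injective. Thus either $h$ is affine, or $f$ differs from a linear image of $h$ by an affine function.*

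**Proof.** Fix $x\in\Omega$, a functional $u^*$ as in (6), and $w^*\in C^*$. Put $\gamma=\langle u^*,g\rangle$. By upper semicontinuity of $\partial\gamma$, there is an $\varepsilon>0$ such that $\partial\gamma(w)-\varepsilon w^*\subset C^*$ for all $w$ near $h(x)$. There $\gamma-\varepsilon w^*$ is a supremum of affine functions with gradients in $C^*$, so its composition with $h$ is convex near $x$. Hence $\varepsilon\langle w^*,h\rangle$ is a summand of $\langle u^*,f\rangle$ near $x$.

It follows that $\langle w^*,h\rangle\simeq\langle v^*,f\rangle$ near $x$ for a unique $v^*\in K^*$. By uniqueness and connectedness, this relation holds on all of $\Omega$. As in Theorem 4, we obtain $h\simeq Tf$ with $T^*C^*\subset K^*$.

Let $\mathcal M(x)$ be the set of linear transformations $M:W\to U$ such that
$$M^*u^*\in\mathrm D_K^*g(h(x))u^*\qquad\forall u^*\in K^*.$$
The mapping $\mathcal M$ is locally bounded and has a closed graph. Its values are nonempty, since they contain the limits of classical Jacobians of $g$, which exist by Rademacher's theorem. For $M\in\mathcal M(x)$ and $u^*\in K^*$, the subgradient inequality shows that $\langle u^*-T^*M^*u^*,f\rangle$ has an affine minorant that is exact at $x$.

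If finitely many closed sets cover a ball, one of them contains a smaller ball. We can therefore choose nested closed balls $D_i\subset\Omega$ shrinking to a point $\bar x$, and transformations $M_i$, such that $\mathcal M(x)$ has an element within $1/i$ of $M_i$ for every $x\in D_i$. After passing to a subsequence, $M_i\to\bar M\in\mathcal M(\bar x)$.

Fix $u^*\in K^*$ and $e^*\in\operatorname{int}K^*$. For large $i$ and each $x\in D_i$, there is an $M\in\mathcal M(x)$ with $e^*+T^*(M-\bar M)^*u^*\in K^*$. Therefore the function
$$\langle u^*-T^*\bar M^*u^*+e^*,f\rangle=\langle u^*-T^*M^*u^*,f\rangle+\langle e^*+T^*(M-\bar M)^*u^*,f\rangle$$
has an exact affine minorant at every point of $D_i$, and so is convex there. Applying (R1) and letting $e^*\to0$, we find that $I-\bar MT$ maps $K$ into $K$. So does $\bar MT$, because $\bar MC\subset K$. By Lemma 7, $\bar MT=\lambda I$.

If $\lambda>0$, then $T$ is injective. If $\lambda=0$, then (6) shows that $T^*$ vanishes at an interior point of $C^*$. Since $T^*$ maps $C^*$ into the pointed cone $K^*$, this forces $T=0$. □

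Finally, we consider approximation by functions built with repeated use of the rules, as in disciplined convex programming [7]. Let $\mathcal E_m$ be the smallest class of pairs $(h,C)$, with $h$ a function on $\Omega$ and $C$ a convex cone in its range space, that contains $(a,\{0\})$ for every affine $a$ and is closed under the following operations:

1. enlarging the cone;
2. forming sums $(h_1+h_2,\,C_1+C_2)$;
3. forming linear images $(Mh,\,MC)$;
4. forming compositions $(g\circ h,\,C')$, where $g$ is any $C'$-convex function with values in a space of dimension less than $m$, $h(\Omega)\subset\operatorname{dom}g$, and $C\subset\operatorname{rc}_{C'}g$.

By [14, Theorems 3 and 4], $h$ is $C$-convex whenever $(h,C)\in\mathcal E_m$. There is no bound on the number of operations or on the number of arguments of the outer functions. Tuples of functions can be formed by operations 2 and 3.

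**Theorem 6** *Let $K$ be irreducible and $\dim U=m$. A rigid function $f:\Omega\to U$ is not a pointwise limit of functions $f_\nu$ with $(f_\nu,K)\in\mathcal E_m$. If $\dim\Omega\ge2$, the functions $h$ with $(h,K)\in\mathcal E_m$ form a nowhere dense subset of $\mathcal C_K(\Omega)$.*

**Proof.** If $(h,C)\in\mathcal E_m$, then $h$ is, up to an affine function, a finite sum of $C$-convex functions, each with values in a subspace of dimension less than $m$. Indeed, operations 1–3 preserve this property, and operation 4 produces a single such term.

Suppose that $f_\nu\to f$ pointwise. By scalarization, the convergence is locally uniform. Fix an open ball $O$ with center $c$ and closure in $\Omega$, and fix $e^*\in\operatorname{int}K^*$. For a $K$-convex function $g$ on $O$, put
$$J(g)=\int_O\langle e^*,g(x)-g(c)\rangle\,dx\in[0,\infty].$$
This quantity is additive, and it vanishes exactly when $g$ is affine. Normalize all functions by subtracting their affine interpolants at a fixed affine basis in $O$. A function with values in a subspace retains this property.

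Let $\mathcal G$ be the set of normalized $K$-convex functions $g$ on $O$ that satisfy $J(g)\le1$ and have values in a proper subspace of $U$. We claim that $\mathcal G$ is compact under locally uniform convergence. If $u^*$ and $e^*-u^*$ lie in $K^*$, then $\langle u^*,g\rangle$ minus a supporting affine function at $c$ is a nonnegative convex function with integral at most one. Such functions are locally uniformly bounded, and these $u^*$ span $U^*$. Hence $\mathcal G$ is relatively compact. It is closed by Fatou's lemma and the compactness of the set of hyperplanes through the origin in $U$.

We can now write $f_\nu=\int_{\mathcal G}g\,d\mu_\nu(g)$ on $O$, where $\mu_\nu$ is a nonnegative measure of mass $J(f_\nu)$. These masses are bounded, so a weak cluster point $\mu$ satisfies $f=\int_{\mathcal G}g\,d\mu(g)$. By Theorem 4, applied on $O$, the integral over every Borel subset of $\mathcal G$ is a multiple of $f$. Hence $\mu$ is concentrated on multiples of $f$. By (R1) the values of $f$ on $O$ span $U$, so the only such multiple in $\mathcal G$ is zero. This gives $f=0$ on $O$, contradicting (R1).

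The closure of the set in the last assertion thus contains no rigid function. Rigid functions are dense by Theorem 1, so this closure has empty interior. □

In particular, fix $p\ge2$, and allow as outer functions all real-valued convex functions and all matrix-convex functions with values of order less than $p$. The functions that the rules certify as matrix-convex of order $p$ then form a nowhere dense set, already in two variables. More generally, no library of outer functions with bounded output dimension suffices, even approximately, for all ordering cones.

Two cases remain outside these results. Theorem 1 uses an interior point of $K$, and so does not cover cones such as the nonpositive functions in $L^2(0,1)$. Theorem 6 requires the monotonicity condition to be checked for each outer function separately. We do not know whether it remains true when an expression already built may be used as an outer function, with its monotonicity established by other means.
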